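\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\head}[1]{\bigskip\noindent\textit{#1.--}}

\title{Optimal Covariance Cleaning under a Bit Budget:\\ The Exact Information Loss for Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal covariance cleaning corrects the $n$ eigenvalues of a sample covariance matrix and assumes that its eigenvectors, about $n^2/2$ real numbers, can be kept exactly. We determine the least information that must be lost when the outcome of the analysis has to fit in $Rn^2$ nats on average. The data are $t$ observations of a Student's t distribution, or of any Gaussian scale mixture, with $n/t\to q\in(0,\infty)$. The population matrix has trace $n$, a convergent spectrum bounded away from zero and infinity, and a uniformly random orientation. We minimize the Kullback--Leibler loss per variable over all encoders and all decoded distributions. The limit does not depend on the tails. It is the oracle loss plus a term given by a variational formula in the cleaned spectrum. At any fixed price per stored nat, a code with shared randomness attains the optimum to any fixed accuracy in $O(n^4)$ expected operations of exact arithmetic, knowing only bounds on the spectrum. The formula has a closed form when the cleaned spectrum has a Marchenko--Pastur factor. It has an explicit high-rate asymptote when that spectrum has finite logarithmic energy.
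\end{abstract}

\head{Introduction}
When the number of variables $n$ is comparable to the number of observations $t$, much of the structure of a sample covariance matrix is noise. The first remedy from Random Matrix Theory was to flatten the eigenvalues inside the Marchenko--Pastur bulk \cite{laloux}. It was superseded by Rotational Invariant Estimators, which keep the sample eigenvectors $v_i$ and approximate the oracle eigenvalues $v_i'Cv_i$, where $C$ is the population matrix \cite{lp,babp}. Versions for elliptical data are developed in Ref.~\cite{rnl}.

Bongiorno and Berritta \cite{bb} proposed to judge cleaning by the information it loses, measured by the Kullback--Leibler (KL) divergence. They showed that, for given eigenvectors, the oracle eigenvalues minimize this loss for Gaussian variables. They argued by an asymptotic expansion that the same holds for Student's t variables when $n$ is large. The loss was then evaluated for inverse Wishart populations \cite{bl} and for the uncleaned sample matrix \cite{rice}.

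These works count the information that an estimator loses, but not the information that it keeps. The eigenvalues can be stored accurately in $O(n\log n)$ nats, so on the scale $n^2$ the whole cost lies in the eigenvectors. An estimator that is to be stored, transmitted or charged for its complexity must therefore choose its eigenvectors as well. It might even do better by describing a distribution outside the Student family.

In this work, we find the exact trade-off between information kept and information lost. The optimal procedure cleans the matrix, shrinks its spectrum again, and describes a new set of eigenvectors one at a time. The usual way to reach such a limit is to search a codebook with $e^{Rn^2}$ entries. We reach it in polynomial time.

The framework is that of rate--distortion theory \cite{berger}, where estimating before compressing is classical \cite{wz}. The closest result we know is the exact storage--risk trade-off for a vector of normal means \cite{zl}. Related problems are the quantization of subspaces \cite{dlr} and the memory cost of a quantum state with known spectrum and fixed dimension \cite{hayden}. We know of no earlier exact trade-off for covariance matrices with $n$ proportional to $t$, nor of an efficient code attaining one. The tools we borrow are credited where they are used.

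\head{Problem Statement}
Fix $0<a<1<b$ and let $n/t\to q\in(0,\infty)$. The eigenvalues of $C$ are deterministic, lie in $[a,b]$ and sum to $n$. Their empirical law converges to $\mu$. The eigenvectors are Haar distributed. Given $C$, the observations are independent copies of
\[
x=ry,\qquad y\sim\mathcal N(0,C),
\]
where $r>0$ is independent of $(y,C)$. The law of $r$ is arbitrary and may depend on $n$. We write $P_C$ for the law of $x$. Student's t with any $\nu>0$ corresponds to $r^2=\nu/\chi^2_\nu$. For matrices, KL denotes the Gaussian divergence
\[
\KL(A\|\Xi)=\tfrac12\left[\Tr\Xi^{-1}A-n+\log\det\Xi-\log\det A\right].
\]

A \emph{code} consists of an encoder and a decoder, which share random variables independent of $C$ and of the data. The encoder, possibly randomized, maps $x_1,\dots,x_t$ to a word $M$ of a prefix-free binary code. We measure its length $\ell$ in nats. The decoder maps $M$ to any probability law $Q$ on $\mathbb R^n$. Both may know the spectrum of $C$ and the law of $r$. Taking infima over codes, define
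\[
D_n(R)=\inf_{\E\ell\le Rn^2}\frac{\E\,\KL(P_C\|Q)}{n},\qquad
V_n(\beta)=\inf\frac{\E\left[\ell+\beta n\,\KL(P_C\|Q)\right]}{n^2}.
\]
Thus $n^2V_n(\beta)$ is the cost of storing a model and then using it on $\beta n$ future observations.

Two known limits enter the answer. First, let $Y=(y_1,\dots,y_t)$ be the Gaussian parts of the data, and let $S=YY'/t$ have eigenpairs $(\lambda_i,v_i)$. The spectral law of $S$ converges to a law $\varrho$ with no atom in $(0,\infty)$ \cite{sc}. By Ref.~\cite{lp}, weakly and in probability,
\begin{equation}\label{eq:lp}
\frac1n\sum_i (v_i'Cv_i)\,\delta_{\lambda_i}\longrightarrow \xi\,\varrho
\end{equation}
for a function $\xi$ with values in $[a,b]$. For $q\ne1$ and $\lambda>0$, it is $\xi(\lambda)=\lambda/|1-q-q\lambda m(\lambda)|^2$, where $m$ is the boundary value of $\int(x-z)^{-1}d\varrho(x)$. The \emph{cleaned spectrum} $\hat\mu$ is the law of $\xi$ under $\varrho$, and the oracle loss is
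\[
D_\infty=\tfrac12\int\log x\,d\hat\mu-\tfrac12\int\log x\,d\mu .
\]

Second, let $A$ and $B$ be real symmetric, with bounded norms and convergent spectral laws. By Ref.~\cite{gz}, the quantities
\begin{equation}\label{eq:gz}
\frac1{n^2}\log\int_{O(n)}e^{\frac n2\Tr UAU'B}\,dU
\quad\text{and}\quad
\frac1{2n^2}\log\int_{U(n)}e^{n\Tr UAU^*B}\,dU
\end{equation}
have a common limit. It depends only on the limiting laws, through Matytsin's formula \cite{matytsin}. If the spectral laws of $A$ and $\Xi$ tend to laws $\alpha$ and $\gamma$ on $[a,b]$, we can therefore define
\begin{equation}\label{eq:F}
f_\beta(\alpha,\gamma)=-\lim\frac1{n^2}\log\int_{O(n)}e^{-\beta n\KL(UAU'\|\Xi)}\,dU,
\qquad F_\alpha(\beta)=\min_\gamma f_\beta(\alpha,\gamma).
\end{equation}
The finite-$n$ expressions are Lipschitz in both spectral laws for the Wasserstein distance $W_1$, uniformly in $n$. Hence the convergence is uniform, the minimum is attained, and $F_\alpha$ is continuous in $\alpha$. It is also concave in $\beta$. Allowing $\gamma$ any compact support in $(0,\infty)$ does not change the minimum. Indeed, at finite $n$ the stationarity condition makes the best $\Xi$ a weighted average of the matrices $UAU'$.

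We count operations in exact real arithmetic. Elementary functions and random draws have unit cost, and a diagonalization costs $O(n^3)$.

\begin{theorem}\label{th:main}
In the setting above, for every law of $r$ and all $\beta,R>0$,
\begin{equation}\label{eq:main}
V_n(\beta)\to\beta D_\infty+F_{\hat\mu}(\beta),\qquad
D_n(R)\to D(R):=D_\infty+\sup_{\beta>0}\frac{F_{\hat\mu}(\beta)-R}{\beta}.
\end{equation}
For every $\beta,\varepsilon>0$, there is a code whose cost is asymptotically within $\varepsilon$ of $\lim V_n(\beta)$, for each fixed orientation of $C$. Its decoder outputs $P_\Xi$ for a matrix $\Xi$. The computation of $\Xi$ uses only the parameters $a,b,\beta,\varepsilon$ and takes $O(n^4)$ expected operations, with a constant depending on these parameters and on $q$.
\end{theorem}

The compression step is a statement about an arbitrary given matrix.

\begin{theorem}\label{th:code}
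For every $\beta,\varepsilon>0$ and all $n\ge n_0(a,b,\beta,\varepsilon)$, there is a code running in $O(n^4)$ expected operations with the following property. Given any symmetric $A$ with spectral law $\alpha$ on $[a,b]$, it describes a matrix $\Xi$ with spectrum in $[a,b]$ such that
\[
\E\left[\ell+\beta n\,\KL(A\|\Xi)\right]\le n^2\left(F_\alpha(\beta)+\varepsilon\right).
\]
\end{theorem}

For $\beta>1$, let $w_\beta$ be the Marchenko--Pastur law with mean one and ratio $1/\beta$. Write $\boxtimes$ for free multiplicative convolution, and put
\[
\chi(\alpha)=\iint\log\frac{|x-y|}{\sqrt{xy}}\,d\alpha(x)\,d\alpha(y),\qquad
\psi(\beta)=\tfrac14\left[\beta+\log\beta+(\beta-1)^2\log(1-1/\beta)\right].
\]

\begin{theorem}\label{th:closed}
Let $\alpha$ be a law on $[a,b]$ and let $\beta>1$.

\noindent(i) $F_\alpha(\beta)\ge\frac12\chi(\alpha)+\psi(\beta)$. Equality holds if and only if $\alpha=\gamma\boxtimes w_\beta$ for some $\gamma$ compactly supported in $(0,\infty)$. In that case $\gamma$ is the minimizer in eq.~\eqref{eq:F}.

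\noindent(ii) If $\hat\mu$ has this form, then $D(R)=D_\infty+\psi'(\beta)$ at $R=\frac12\chi(\hat\mu)+\psi(\beta)-\beta\psi'(\beta)$.

\noindent(iii) If $\chi(\hat\mu)>-\infty$, then $D(R)-D_\infty\sim\frac14\exp\left(2\chi(\hat\mu)+\frac12-4R\right)$ as $R\to\infty$.
\end{theorem}

Below, $c$ denotes constants that depend only on $a,b,q,\beta$.

\head{Multivariate Gaussian}
We first prove the lower bound for Gaussian data. It needs two facts. The first identifies the posterior mean of $C$.

\begin{lemma}\label{lem:clean}
Let $A=\E[C\mid Y]$. For every bounded continuous $\varphi$,
\[
n^{-1}\E\|A-\varphi(S)\|_F^2\to\int(\xi-\varphi)^2\,d\varrho .
\]
Consequently, the spectral law of $A$ converges in probability to $\hat\mu$, and $n^{-1}\E\|C-A\|_F^2\to\int x^2d\mu-\int x^2d\hat\mu$.
\end{lemma}

\begin{proof}
Let $B$ be $C$ written in the basis $(v_i)$, and let $K=B^{-1}$. Given $Y$, the law of $B$ is the invariant law on its orbit, weighted by $\exp(-\frac t2\sum_i\lambda_iK_{ii})$. This law is invariant under sign changes of the basis vectors. Hence $A=\sum_id_iv_iv_i'$, with $d_i=\E[B_{ii}\mid Y]\in[a,b]$.

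Under a rotation in the plane $(i,j)$, the derivatives of $B_{ij}$, $K_{ii}$ and $K_{jj}$ are $B_{jj}-B_{ii}$, $2K_{ij}$ and $-2K_{ij}$. Integration by parts along this rotation gives
\[
d_j-d_i=t(\lambda_i-\lambda_j)\,\E[B_{ij}K_{ij}\mid Y].
\]
Since $\sum_{ij}|B_{ij}K_{ij}|\le nb/a$, the quantities
\[
\omega_h=\frac{2^h}{n^2}\sum_{|\lambda_i-\lambda_j|\le2^{-h}}|d_i-d_j|
\]
satisfy $\sum_{h\ge0}\omega_h\le c$. So, for each integer $H\geq1$, some $h\in[H,2H]$ has $\E\omega_h\le c/H$.

Cut $[0,\infty)$ into bins of length $2^{-h}$, and let $\bar d_i$ be the average of the $d_j$ in the bin of $\lambda_i$. Bins holding at least $2^{-h}n/\sqrt H$ eigenvalues contribute at most $n\sqrt H\omega_h$ to $\sum_i|d_i-\bar d_i|$. The other bins hold at most $cn/\sqrt H$ eigenvalues in total, because $\|S\|\le c$ with probability tending to one. Thus $\E\sum_i|d_i-\bar d_i|\le cn/\sqrt H+o(n)$.

Now take the conditional expectation of eq.~\eqref{eq:lp} given $Y$. On each bin of positive $\varrho$-mass, $\bar d_i$ converges in probability to the $\varrho$-average of $\xi$ over the bin. These averages tend to $\xi$ in $L^2(\varrho)$ as $H\to\infty$, which proves the first claim. The others follow from the Hoffman--Wielandt inequality and from $\E\|C-A\|_F^2=\E\|C\|_F^2-\E\|A\|_F^2$.
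\end{proof}

The second fact lets us replace an arbitrary decoded distribution by a matrix. Revealing a few extra observations is in the spirit of the pinning method \cite{montanari}. Fluctuations of a Hessian were used to measure non-Gaussianity in Ref.~\cite{em}.

\begin{lemma}\label{lem:gauss}
Let $C$ be any random matrix with spectrum in $[a,b]$. Given $C$, let $y,z_1,\dots,z_k$ be independent $\mathcal N(0,C)$ vectors, and put $\Xi=\E[C\mid z_1,\dots,z_k]$. Then
\[
\E\,\KL(C\|\Xi)\le I(C;y)+cn/\sqrt k .
\]
\end{lemma}

\begin{proof}
Let $y_u=y+\sqrt u\,g$ with $g$ standard Gaussian, and put $\Sigma=C+u$. Let $s$ be the gradient of the logarithm of the marginal density of $y_u$, and let $H=-\nabla s$. The Fisher information $J(u)=\E|s(y_u)|^2=\E\Tr H(y_u)$ satisfies the classical identities \cite{villani}
\[
\tfrac{d}{du}h(y_u)=\tfrac12J(u),\qquad J'(u)=-\E\|H(y_u)\|_F^2 ,
\]
where $h$ is differential entropy. They apply because $s$ and its derivatives grow polynomially. Also $J(u)\le n/(a+u)$, since $s(y_u)=-\E[\Sigma^{-1}y_u\mid y_u]$.

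Put $\bar H=\E[H(y_u)\mid C]$. Given $C$, Gaussian integration by parts shows that the projection of $s(y_u)$ on linear functions is $-\bar Hy_u$. Therefore
\[
J=2\E\Tr H-\E|s|^2\le\E\left[2\Tr\bar H-\Tr\bar H\Sigma\bar H\right].
\]
Let $\hat H=k^{-1}\sum_lH(z_l+\sqrt u\,g_l)$, with fresh standard Gaussians $g_l$. It has conditional mean $\bar H$ given $C$. Replacing $\bar H$ by $\hat H$ thus lowers the right side by at most $(b+u)|J'(u)|/k$. After this replacement, conditioning on the $z_l$ and $g_l$ turns $\Sigma$ into $\Xi+u$. Moreover,
\[
2\Tr\hat H-\Tr\hat H(\Xi+u)\hat H\le\Tr(\Xi+u)^{-1}.
\]
Together with the bound $J(u)\le n/(a+u)$, this gives
\[
J(u)-\E\Tr(\Xi+u)^{-1}\le\min\left\{\frac{(b+u)|J'(u)|}{k},\ \frac{n(b-a)}{u^2}\right\}.
\]
Half the integral of the left side over $u>0$ is $\frac12\E\log\det(2\pi e\Xi)-h(y)$. Since $\E\Tr\Xi^{-1}C=n$, this equals $\E\KL(C\|\Xi)-I(C;y)$. Use the first bound for $u\le\sqrt k$, where $\int|J'|\le n/a$, and the second for $u>\sqrt k$.
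\end{proof}

Let $M$ be any discrete message that depends on $C$ only through $Y$, and let $y$ be a new observation. We claim that, uniformly over such messages,
\begin{equation}\label{eq:lower}
H(M)+\beta n\,I(C;y\mid M)\ge n^2\left(\beta D_\infty+F_{\hat\mu}(\beta)-o(1)\right),
\end{equation}
where $H(M)$ is the Shannon entropy.

Fix $k$, draw $k$ further observations $Z$, and set $\Xi=\E[C\mid M,Z]$ and $A=\E[C\mid Y]$. Lemma~\ref{lem:gauss}, applied conditionally on $M$, gives $I(C;y\mid M)\ge\E\KL(C\|\Xi)-cn/\sqrt k$. Next,
\begin{equation}\label{eq:split}
\KL(C\|\Xi)=\KL(A\|\Xi)+\tfrac12\log\frac{\det A}{\det C}+\tfrac12\Tr\Xi^{-1}(C-A).
\end{equation}
By Lemma~\ref{lem:clean}, the middle term has mean $nD_\infty+o(n)$. In the mean of the last term, $C$ may be replaced by $\E[C\mid Y,Z]$. The quantity $\E\|\E[C\mid Y,Z]-A\|_F^2$ is the difference between the Bayes risks for $t$ and $t+k$ observations. It is $o(n)$ by Lemma~\ref{lem:clean}, so the last term has mean $o(n)$.

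The extra observations carry little information:
\[
I(A;\Xi)\le I(Y;M,Z)\le H(M)+I(C;Z\mid M)\le H(M)+\tfrac{kn}2\log(b/a).
\]
Given its spectrum, $A$ is uniformly distributed on its orbit. Apply the Gibbs variational inequality to the law of $A$ given $\Xi$ and this spectrum. It yields
\[
I(A;\Xi)+\beta n\,\E\KL(A\|\Xi)\ge-\E\log\int e^{-\beta n\KL(UAU'\|\Xi)}dU\ge n^2\left(F_{\hat\mu}(\beta)-o(1)\right).
\]
Letting $n\to\infty$ and then $k\to\infty$ proves eq.~\eqref{eq:lower}.

\head{A polynomial-time code}
We now prove Theorem~\ref{th:code}. The encoder chooses the eigenvalues of $\Xi$ and then its eigenvectors, one by one. It is guided by the \emph{unitary} spherical integral, which can be computed exactly, although all the vectors it sends are real. The interlacing structure that we use also underlies the sampler of Ref.~\cite{lmv}. A sampler alone does not give a short description of its output. We obtain the error $c\varepsilon$, which suffices.

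\smallskip\noindent\emph{Step 1: eigenvalues.}
For a diagonal $\Lambda$ with entries in $[a,b]$, put $\theta_j=-\beta n/\Lambda_j$. For a Hermitian matrix $B$ of size $N\le n$, define
\[
\Phi_N(B)=\log\int_{U(N)}\exp\Big(\sum_{j\le N}\theta_j(U^*BU)_{jj}\Big)dU .
\]
If $B$ has eigenvalues $b_i$, the Harish-Chandra--Itzykson--Zuber formula \cite{iz} reads
\[
e^{\Phi_N(B)}=\Big(\prod_{j<N}j!\Big)\frac{\det(e^{\theta_jb_i})}{\Delta(\theta)\Delta(b)},
\]
where $\Delta$ is the Vandermonde determinant. Ties can be broken by perturbations of size $n^{-2}$. These change $\Phi_N$ by $O(1)$, which is negligible below. Each evaluation thus takes $O(n^3)$ operations.

There is a list of step sequences, of size independent of $n$, that approximates every monotone sequence in $[a,b]^n$ within $\varepsilon n$ in $\ell^1$. The encoder sends the member $\Lambda$ of this list that minimizes
\[
T(\Lambda)=-\tfrac12\Phi_n(A)+\tfrac{\beta n}2\left(\log\det\Lambda-\log\det A-n\right).
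\]
By eqs.~\eqref{eq:gz} and \eqref{eq:F}, $T(\Lambda)\le n^2(F_\alpha(\beta)+c\varepsilon)$ for large $n$. With $\Xi=\sum_j\Lambda_jv_jv_j'$, it remains to describe an orthonormal basis $(v_j)$ such that
\begin{equation}\label{eq:goal}
\E\Big[\ell-\tfrac12\sum_j\theta_j\,v_j'Av_j\Big]\le-\tfrac12\Phi_n(A)+c\varepsilon n^2 .
\end{equation}

Suppose that $v_n,\dots,v_{N+1}$ have been sent, with $N>\varepsilon n$. Let $B$ be the compression of $A$ to their orthogonal complement. For a unit vector $u\in\mathbb C^N$, let $B^u$ be the compression of $B$ to $u^\perp$, and put
\[
G(u)=\theta_N\,u^*Bu+\Phi_{N-1}(B^u).
\]
Conditioning on the last column of $U$ gives
\begin{equation}\label{eq:rec}
\Phi_N(B)=\log\E\,e^{G(u)},\qquad u\ \text{uniform on the complex sphere}.
\end{equation}

\smallskip\noindent\emph{Step 2: only a coarse profile of $u$ matters.}
Let $\sigma_u$ be the spectral measure of $B$ in the direction $u$.

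\begin{lemma}\label{lem:cont}
There is $\delta=\delta(a,b,\beta,\varepsilon)>0$ such that $W_1(\sigma_u,\sigma_{\tilde u})\le\delta$ implies $|G(u)-G(\tilde u)|\le\varepsilon n$. For all unit vectors $u,\tilde u$, one has $|G(u)-G(\tilde u)|\le cn$.
\end{lemma}

\begin{proof}
We use the Markov--Krein correspondence \cite{kerov}. The ordered eigenvalues $\tau_i$ of $B^u$ interlace those of $B$, so that $b_i\le\tau_i\le b_{i+1}$. Let $\zeta_u$ be the indicator of $\bigcup_{i<N}[b_i,\tau_i]$. For $z>b$, Cramer's rule gives
\[
\int\frac{d\sigma_u(x)}{z-x}=\frac{\prod_{i<N}(z-\tau_i)}{\prod_{i\le N}(z-b_i)}=\frac1{z-b_N}\exp\Big(-\int\frac{\zeta_u(x)\,dx}{z-x}\Big).
\]
Consider any sequence of triples $(B,u,\tilde u)$, of any sizes, with $W_1(\sigma_u,\sigma_{\tilde u})\to0$. The ratio of the two left sides tends to one. Every weak-$*$ limit of $\zeta_u-\zeta_{\tilde u}$ therefore has zero Stieltjes transform, and so vanishes. The primitives are $1$-Lipschitz, hence they tend to zero uniformly. It follows that
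\[
\Gamma:=\max_j\Big|\sum_{i\le j}(\tau_i-\tilde\tau_i)\Big|=\max_j\Big|\int_a^{b_{j+1}}(\zeta_u-\zeta_{\tilde u})\Big|
\]
tends to zero with $\delta$, uniformly in $N$ and $B$. In all cases $\Gamma\le b-a$.

As a function of the eigenvalues, $\Phi_{N-1}$ is convex and symmetric. Its partial derivatives are therefore ordered like the eigenvalues. They lie in $[-\beta n/a,0]$, being averages of the $\theta_j$. Summation by parts along the segment from $\tilde\tau$ to $\tau$ gives
\[
|\Phi_{N-1}(B^u)-\Phi_{N-1}(B^{\tilde u})|\le2\Gamma\beta n/a .
\]
The first term of $G$ changes by at most $(\beta n/a)W_1(\sigma_u,\sigma_{\tilde u})$.
\end{proof}

Cut $[a,b]$ into $L$ intervals of length at most $\delta/2$, and discard those that contain no eigenvalue of $B$. Let $\Pi_l$ be the corresponding spectral projections, $N_l$ their ranks, and $e_l$ a real unit vector in the range of $\Pi_l$. The \emph{profile} of $u$ is the probability vector $(|\Pi_lu|^2)_l$. By Lemma~\ref{lem:cont}, $G$ changes by at most $\varepsilon n$ between vectors whose profiles are within $\delta_1=\delta/(2(b-a))$ in $\ell^1$.

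Choose an integer $L'$ with $L/L'\le\min(\varepsilon,\delta_1/2)$. Let $\mathcal P$ be the set of probability vectors $p$ with $p_l=j_l/\sum_ij_i$, where the $j_l$ are positive integers with sum at most $L+L'$. Its size is bounded independently of $n$. For $p\in\mathcal P$, put
\[
u_p=\sum_l\sqrt{p_l}\,e_l,\qquad s_l=\frac{Np_l}{N_l},\qquad \kappa(p)=-\sum_lN_l\log s_l=\sum_lN_l(s_l-1-\log s_l).
\]
Every profile is coordinatewise at most $(1+L/L')p$ for some $p\in\mathcal P$: take $j_l=\lfloor L'|\Pi_lu|^2\rfloor+1$. It is then within $\delta_1$ of $p$. Call this set of vectors $u$ the cell of $p$.

Let $\Sigma=\sum_ls_l\Pi_l$. The direction of a complex Gaussian vector with covariance $\Sigma$ has density $(\det\Sigma)^{-1}(u^*\Sigma^{-1}u)^{-N}$ relative to the uniform law. On the cell of $p$, this density is at least $e^{\kappa(p)-\varepsilon N}$. The cell therefore has uniform probability at most $e^{-\kappa(p)+\varepsilon N}$. For large $n$, eq.~\eqref{eq:rec} now gives
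\begin{equation}\label{eq:mf}
\Phi_N(B)\le\max_{p\in\mathcal P}\left[G(u_p)-\kappa(p)\right]+3\varepsilon n .
\end{equation}
The encoder finds a maximizing $p$ by enumeration.

\smallskip\noindent\emph{Step 3: a real vector at half the cost.}
Fix a small $\eta>0$. Let $g\in\mathbb R^N$ have independent components in the ranges of the $\Pi_l$, with laws
\[
\mathcal N(0,s_l\Pi_l)\quad\text{if }N_l\ge\eta n,\qquad
\mathcal N(\sqrt{Np_l}\,e_l,\Pi_l)\quad\text{otherwise}.
\]
Call its law $P$, and set $v_N=g/|g|$. In the first case $|\Pi_lg|^2=Np_l+O_P(\sqrt n)$, and in the second there is an additional term $N_l<\eta n$. Hence the profile of $v_N$ is within $2L\eta/\varepsilon+o_P(1)$ of $p$, uniformly in $B$ and $N$. Moreover, since $s_l\le n/N_l$,
\[
\KL(P\|\mathcal N(0,I))=\tfrac12\kappa(p)+\tfrac12\sum_{N_l<\eta n}N_l(1+\log s_l)\le\tfrac12\kappa(p)+\tfrac12L\eta\left(1+\log\tfrac1\eta\right)n .
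\]
For small enough $\eta$ and large $n$, Lemma~\ref{lem:cont} therefore gives
\begin{equation}\label{eq:real}
\E\,G(v_N)\ge G(u_p)-2\varepsilon n,\qquad \KL(P\|\mathcal N(0,I))\le\tfrac12\kappa(p)+\varepsilon n .
\end{equation}

\smallskip\noindent\emph{Step 4: transmission.}
The decoder does not know $P$. We nevertheless send an exact sample $g\sim P$ with expected length at most $\KL(P\|\mathcal N(0,I))+\varepsilon n$. We use rejection sampling with shared randomness \cite{hjmr,bg}, applied to short blocks as in Ref.~\cite{havasi}.

Write $g$ in a fresh shared Haar basis of the $N$-dimensional subspace. Split the coordinates into blocks of a fixed size $k$, the last one possibly shorter. Let $P_*$ be the Gaussian law of the current block given the earlier ones. Let $Q_*$ be the equal mixture of the standard Gaussian law and the product Cauchy law. Define
\[
\rho=dP_*/dQ_*,\qquad j(z)=\max\{0,\lceil\log\rho(z)\rceil\}.
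\]
The encoder privately draws $z\sim P_*$ and records its level $j=j(z)$. It then scans a fresh shared sequence $z_1,z_2,\dots$ of independent draws from $Q_*$. It accepts $z_i$ with probability $\mathbf 1\{j(z_i)=j\}\rho(z_i)e^{-j}$, and sends the first accepted index $i_*$.

Given $j$, the accepted point has law $P_*$ conditioned on level $j$. Its unconditional law is thus $P_*$. Given $j$, the index is geometric with mean $e^j/P_*(\text{level }j)$. Hence $\E\log i_*\le\E j+H(j)$. Writing $\kappa_*=\KL(P_*\|\mathcal N(0,I))$, we have
\[
\E j\le\KL(P_*\|Q_*)+2\le\kappa_*+3,\qquad H(j)\le1+\log(1+\E j).
\]
The Elias code sends $i_*$ in $\log i_*+2\log(1+\log i_*)+O(1)$ nats. The expected length of the block is therefore at most $\kappa_*+O(\log(2+\kappa_*))$.

By the chain rule, the expectations of the $\kappa_*$ sum to $\KL(P\|\mathcal N(0,I))$. This is at most $c'n$ with $c'$ independent of $k$, because $\kappa(p)\le N\log(L+L')$. By concavity, the total overhead is $O((n/k)\log(2+c'k))$. It is below $\varepsilon n$ for a large fixed $k$.

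To bound the running time, note that the covariance of $P_*$ has spectrum in $[1/(L+L'),1/\eta]$. If $m_*$ is its mean, the Cauchy component of $Q_*$ gives $\sup\rho=O((1+|m_*|)^{2k})$. Summing $e^j$ over the possible levels gives $\E[i_*\mid P_*]\le5\sup\rho$. Averaged over the Haar basis, $g$ is spherically symmetric, with $\E|g|^{2k}=O(n^k)$. Each block therefore has a bounded moment of order $2k$, and so does $m_*$ by Jensen's inequality. Thus each block needs $O(1)$ proposals on average. One Cholesky factorization provides all the conditional laws, so each eigenvector takes $O(n^3)$ expected operations.

\smallskip\noindent\emph{Step 5: summation.}
Let $\ell_N$ be the length used for $v_N$. Step 4 and eqs.~\eqref{eq:mf} and \eqref{eq:real} give, conditionally on the past,
\[
\E\left[\ell_N-\tfrac12\theta_Nv_N'Av_N-\tfrac12\Phi_{N-1}(B^{v_N})\right]\le-\tfrac12\Phi_N(B)+5\varepsilon n .
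\]
These inequalities telescope. Once $N\le\varepsilon n$, both parties complete the basis by a fixed rule. The remaining potential is nonpositive, and the remaining vectors add at most $c\varepsilon n^2$ to the left side of eq.~\eqref{eq:goal}. This proves eq.~\eqref{eq:goal} and Theorem~\ref{th:code}. \qed

\head{Multivariate Student's t}
We now prove Theorem~\ref{th:main} for an arbitrary law of $r$.

For the lower bound, condition on the shared randomness. The radii are independent of $(C,Y)$, so $M$ depends on $C$ only through $Y$. Kraft's inequality gives $\E\ell\ge H(M)$. Let $x=ry$ be a new observation and let $e=x/|x|=y/|y|$. Every decoder satisfies
\[
\E\KL(P_C\|Q)\ge I(C;x\mid M)\ge I(C;e\mid M)=I(C;y\mid M)-I(C;\log|y|\mid e,M).
\]
Now $\log|y|=\log\chi_n-\frac12\log(e'C^{-1}e)$, where the chi variable $\chi_n$ is independent of $(e,C,M)$. The variance of $\log|y|$ is bounded, while $h(\log\chi_n)=-\frac12\log n+O(1)$. The last mutual information is therefore $O(\log n)$. Eq.~\eqref{eq:lower} gives $\liminf V_n(\beta)\ge\beta D_\infty+F_{\hat\mu}(\beta)$.

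For the upper bound, the encoder must approximate $A=\E[C\mid Y]$ without knowing $\mu$ or the radii. It computes
\[
\tilde x_s=\sqrt n\,x_s/|x_s|,\qquad \tilde S=\frac1{t-1}\sum_{s<t}\tilde x_s\tilde x_s' .
\]
Let $\Pi_j$ now denote the nonzero spectral projections of $\tilde S$ on consecutive bins of length $n^{-1/2}$. Using the one observation held out, it sets
\[
\hat A=\sum_j\left[\frac{|\Pi_j\tilde x_t|^2}{\Tr\Pi_j}\right]_a^b\Pi_j ,
\]
where the bracket clips to $[a,b]$. We show that
\begin{equation}\label{eq:adapt}
\E\|\hat A-A\|_F^2=o(n).
\end{equation}

Since $\Tr C=n$, we have $\max_s\big||y_s|^2/n-1\big|\to0$ in probability. Hence $\|\tilde S-S\|_F^2=o_P(n)$, and both matrices have operator norm at most $c$ with probability tending to one. By polynomial approximation, $\|\varphi(\tilde S)-\varphi(S)\|_F^2=o_P(n)$ for every bounded continuous $\varphi$.

Let $\bar A=\sum_j(\Tr\Pi_jC/\Tr\Pi_j)\Pi_j$ be the orthogonal projection of $C$ on the span of the $\Pi_j$. Given $C$ and $\tilde S$, the variable $|\Pi_jy_t|^2$ has mean $\Tr\Pi_jC$ and variance at most $2b^2\Tr\Pi_j$. There are $O_P(\sqrt n)$ occupied bins, and $\tilde x_t=(1+o_P(1))y_t$. So $\|\hat A-\bar A\|_F^2=o_P(n)$. Uniform continuity of $\varphi$ on compact sets also gives
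\[
\|C-\bar A\|_F\le\|C-\varphi(\tilde S)\|_F+o_P(\sqrt n).
\]
Choose $\varphi$ close to $\xi$ in $L^2(\varrho)$. Lemma~\ref{lem:clean} and bounded convergence then yield $\E\|C-\hat A\|_F^2\le\E\|C-A\|_F^2+o(n)$. As $\hat A$ is a function of $Y$, Pythagoras' identity gives eq.~\eqref{eq:adapt}.

The encoder applies Theorem~\ref{th:code} to $\hat A$, and the decoder outputs $P_\Xi$. Multiplication by $r$ is a Markov kernel, so $\KL(P_C\|P_\Xi)\le\KL(C\|\Xi)$. Use eq.~\eqref{eq:split} with $\hat A$ in place of $A$. Since $\Xi$ depends on $C$ only through $Y$, its last term has mean $\frac12\E\Tr\Xi^{-1}(A-\hat A)=o(n)$. The spectral law of $\hat A$ tends to $\hat\mu$. Therefore
\[
\E\left[\ell+\beta n\KL(P_C\|P_\Xi)\right]\le n^2\left(\beta D_\infty+F_{\hat\mu}(\beta)+\varepsilon+o(1)\right).
\]
Rotating the data by a shared Haar matrix, and rotating $\Xi$ back, makes this cost the same for every orientation of $C$. This proves the first limit in eq.~\eqref{eq:main} and the claims about the code.

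Finally, shared randomness allows codes to be mixed, so $D_n$ is convex. It is nonincreasing, and the empty message with $Q=P_I$ bounds it uniformly in $n$. Convex duality gives
\[
D_n(R)=\sup_{u>0}\left[uV_n(1/u)-uR\right].
\]
The functions $u\mapsto uV_n(1/u)$ are nondecreasing and uniformly bounded. They converge pointwise to a continuous limit, hence locally uniformly on $(0,\infty)$. Large $u$ do not contribute to the supremum, and discarding $u<u_0$ changes it by at most $u_0R$. The suprema therefore converge, which completes the proof. \qed

\head{Asymptotic derivation}
It remains to prove Theorem~\ref{th:closed}. Part (i) is a matrix form of the Shannon lower bound \cite{berger}, with the Wishart law as the noise.

Take $m=\lfloor\beta n\rfloor$ Gaussian observations with covariance $\Xi$, whose spectral law tends to $\gamma$. The ordered eigenvalues of their sample covariance have density \cite{muirhead}
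\[
c_{n,m}\,|\Delta(\lambda)|\prod_i\lambda_i^{-(n+1)/2}\int e^{-m\KL(U\lambda U'\|\Xi)}dU,\qquad
c_{n,m}=\frac{\pi^{n^2/2}(m/2e)^{mn/2}}{\Gamma_n(n/2)\Gamma_n(m/2)},
\]
where $\Gamma_n$ is the multivariate gamma function. Stirling's formula gives $n^{-2}\log c_{n,m}\to\psi(\beta)$.

Fix a large compact interval in $(0,\infty)$. Consider the event that all the $\lambda_i$ lie in it and that their empirical law is within $\delta$ of $\alpha$. As $n\to\infty$ and then $\delta\to0$, $n^{-2}$ times the logarithm of the integral of $|\Delta|$ over this event tends to $\frac12\iint\log|x-y|\,d\alpha\,d\alpha$ \cite{hp}. The other factors are continuous in the empirical law on this scale. The probability of the event thus has exponential rate
\[
\tfrac12\chi(\alpha)+\psi(\beta)-f_\beta(\alpha,\gamma),
\]
which must be nonpositive. If $\alpha=\gamma\boxtimes w_\beta$, the probability tends to one by the Marchenko--Pastur theorem, and the rate is zero. Otherwise the rate is strictly negative. Indeed, for Lipschitz $\varphi$, the statistic $n^{-1}\sum_i\varphi(\sqrt{\lambda_i})$ is an $O(1/n)$-Lipschitz function of standard Gaussian variables, so fixed deviations have probability $e^{-\Omega(n^2)}$. Minimizing over $\gamma$ proves (i). The factor $\gamma$ is unique because the $S$-transform is multiplicative.

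For (ii), the concave function $F_{\hat\mu}$ lies above the smooth function $\frac12\chi(\hat\mu)+\psi$ and touches it at $\beta$. Its slope there is thus $\psi'(\beta)$. With $R$ as stated, $F_{\hat\mu}(\beta')\le R+\beta'\psi'(\beta)$ for all $\beta'>0$, with equality at $\beta'=\beta$. Eq.~\eqref{eq:main} gives the claim.

For (iii), we show that $\chi(\alpha)>-\infty$ implies
\begin{equation}\label{eq:high}
F_\alpha(\beta)=\tfrac12\chi(\alpha)+\tfrac14\log\beta+\tfrac38+o(1)\qquad(\beta\to\infty).
\end{equation}
The lower bound follows from (i) by expanding $\psi$. For the upper bound, take $\Xi=A=\mathrm{diag}(a_i)$ and $U=e^K$, with $K$ antisymmetric and $\|K\|\le3\delta\le1$. In the rest of this proof, $c$ depends only on $a$ and $b$.

Put $\omega(x,y)=(x-y)^2/(xy)$ and $\phi(s)=\Tr A^{-1}e^{sK}Ae^{-sK}$. Then $\phi(0)=n$, $\phi'(0)=0$, and
\[
\phi''(s)=\Tr A^{-1}[K,A]A^{-1}e^{sK}[K,A]e^{-sK}\le2(1+c\delta)\sum_{i<j}\omega(a_i,a_j)K_{ij}^2\qquad(0\le s\le1).
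\]
It follows that
\[
\KL(UAU'\|A)=\tfrac12(\phi(1)-n)\le\tfrac12(1+c\delta)\sum_{i<j}\omega(a_i,a_j)K_{ij}^2 .
\]
In the coordinates $(K_{ij})_{i<j}$, the Haar density on this region is at least $e^{-c\delta^2n^2}/\mathrm{vol}\,O(n)$, where
\[
\log\mathrm{vol}\,O(n)=\log\prod_{k\le n}|S^{k-1}|=\tfrac{n^2}4\left(\log\tfrac{2\pi}n+\tfrac32\right)+o(n^2).
\]
Insert the factor $\exp(-\frac n{2\delta^2}\sum_{i<j}K_{ij}^2)\le1$ into the integral in eq.~\eqref{eq:F}. We obtain a Gaussian integral with variances at most $\delta^2/n$. By Anderson's inequality and the norm bound for Gaussian matrices, the region $\|K\|\le3\delta$ carries at least half of its mass for large $n$. Hence
\[
F_\alpha(\beta)\le\tfrac14\iint\log\left[(1+c\delta)\beta\,\omega(x,y)+\delta^{-2}\right]d\alpha\,d\alpha+\tfrac38+c\delta^2 .
\]
Subtract $\frac14\log\beta$, let $\beta\to\infty$ by monotone convergence, and then let $\delta\to0$. This proves eq.~\eqref{eq:high}. As $R\to\infty$, bounded values of $\beta$ give negative terms in the supremum in eq.~\eqref{eq:main}. Maximizing with eq.~\eqref{eq:high} gives (iii). \qed

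\head{Discussion}
For Gaussian scale mixtures with well-conditioned population matrices, the minimal information loss splits into two parts. One is the oracle loss $D_\infty$, due to the finite sample. The other is due to the finite description, and depends on the population only through the cleaned spectrum. Neither depends on the tails, and no decoded distribution improves on a matrix $\Xi$ used with the original radial law.

The second part also has an interpretation in terms of the oracle of Ref.~\cite{bb}. For a basis $V$, the loss $\KL(A\|V\Lambda V')$ is minimized by $\Lambda_F=(V'AV)_d$, the diagonal part of $V'AV$. The matrices $\Lambda$ can be discretized with $n^{O(n)}$ values, so maximization over $\Lambda$ and integration over $V$ commute on the scale $n^2$. Therefore
\[
F_\alpha(\beta)=-\lim n^{-2}\log\int e^{-\beta n\KL(A\|V\Lambda_FV')}\,dV .
\]
The cost of storage is the free energy of the oracle loss in a random basis.

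Theorem~\ref{th:closed} describes what should be stored. When $\hat\mu=\gamma\boxtimes w_\beta$, the cleaned matrix is treated as if it were itself a sample covariance from $\beta n$ observations, and the corresponding population spectrum $\gamma$ is kept. At high rate, if $\chi(\hat\mu)$ is finite, each further bit per independent matrix entry divides the excess loss by four.

Several questions remain open. Outside the closed-form regime, our formula is variational, and we have not determined the shape of the minimizing spectrum. It would be interesting to know whether it develops atoms at low rate, which would give eigenvalue clipping an information-theoretic justification. We have not treated fixed-length codes or unbounded condition numbers. Finally, the constants in our code grow quickly as the accuracy improves, and a practical version would need a finite-size and finite-precision analysis.

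\end{document}
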